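# Algorithmic Stability of the Empirical Mean and Additive Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm generalizes uniformly over all bounded losses exactly when, under every distribution, its output is nearly independent of a single training example. The standard illustration is the average of Bernoulli trials. We ask what governs the stability of the exact average over any other alphabet, and show that the answer is arithmetic. For an alphabet in an abelian group, let $D_\ell$ be the size of the largest $\ell$-dissociated set of differences from one of its points. Up to universal constants, the sample size needed for uniform generalization at level $\epsilon$ lies between $\epsilon^{-1}\max_{\ell\le1/\epsilon}\ell D_\ell$ and $\epsilon^{-1}\sum_{\ell\le1/\epsilon}D_\ell$. These differ by at most a factor $O(\log(1/\epsilon))$, and the upper bound is optimal for every prescribed sequence of bounds on the $D_\ell$. For integer grids, sparse vectors and modular sums, the two bounds agree. In particular, the exact mean of $d$ arbitrarily correlated bits needs $\Theta\big(d\epsilon^{-2}\log(d/\epsilon)/\log(1/\epsilon)\big)$ examples. We also show that the finite-hypothesis-space bound, which is tight for general algorithms, can be improved by a logarithmic factor for every sum.

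## 1 Introduction

Many learning algorithms see their data only through a sum. Naive Bayes uses counts, least squares uses second moments, and a statistical agency publishes marginal totals. It is therefore useful to know how much an analyst can overfit after being shown one exact sum.

Alabdulmohsin [1] supplies the right measure. He defines stability through the total variation distance between the joint law of the hypothesis and one training example and the product of their marginals, in the worst case over distributions. He proves that this distance equals the worst expected generalization gap over all losses in $[0,1]$. His first example is the Bernoulli average, for which the distance is asymptotic to $1/\sqrt{2\pi m}$ at sample size $m$.

The same algorithm can behave very differently on other alphabets. If the observations are rationally independent real numbers, their average determines the training set, although it is only one number. The set $\{1,\dots,K\}$ can have the same size and the same ambient dimension, and its average reveals far less. This leads to our question: *which property of the alphabet determines the stability of the empirical mean?*

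We answer it with a sequence of integers $D_1\ge D_2\ge\cdots$. Informally, $D_\ell$ is the largest number of letters whose counts can be recovered from the sum when each count ranges over $\{0,\dots,\ell\}$. Our main theorem bounds the sample complexity from both sides in terms of this sequence. It gives the following orders, with $K=\min\{q,1/\epsilon\}$.

| Alphabet | Hypothesis-counting bound [1] | True order |
|---|---|---|
| $\{0,1\}^d$ | $\frac d{\epsilon^2}\log\frac d\epsilon$ | $\frac d{\epsilon^2}\cdot\frac{\log(d/\epsilon)}{\log(1/\epsilon)}$ |
| $\{0,\dots,R\}$ | $\frac 1{\epsilon^2}\log\frac R\epsilon$ | $\frac 1{\epsilon^2}\cdot\frac{\log(R/\epsilon)}{\log(1/\epsilon)}$ |
| $\mathbb Z_q^d$ | $\frac{d\log q}{\epsilon^2}$ | $\frac{d\log q}{\epsilon}\cdot\frac K{\log K}$ |

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the main theorem and its optimality. Section 5 applies it to data processing, to particular observation spaces, and to the size of the hypothesis space.

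## 2 Related Work

Two bounds in [1] apply directly to averages. One is of order $\sqrt{|\mathcal Z|/m}$, where $\mathcal Z$ is the observation space. The other is $\sqrt{\log|\mathcal H|/(2m)}$, where $\mathcal H$ is the hypothesis space. The second belongs to a family of description-length and information bounds [2, 3, 4]. For random walks on groups, the corresponding link between entropy and sensitivity to one step appears in [5, 6]. For $d$ bits, counting outputs gives $O(\sqrt{d\log m/m})$. To our knowledge, no distribution-free bound for the exact mean that is tight in both $d$ and $m$ was previously available.

The same total variation distance is the optimal advantage in membership inference. Attacks on means go back to Homer et al. [7] and were analyzed in [8, 9]. Azize and Basu [10] find the exact asymptotic advantage against the mean for a fixed target. These analyses assume independent coordinates, and for the exact mean they place the transition at $m\approx d$. Work on noiseless privacy [11] also restricts the distribution. Here the distribution is arbitrary and may depend on $m$.

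The dimensions we use are standard in additive combinatorics, apart from our choice of a base point. Shkredov [12] relates them to the growth of sumsets. The fact that $\{0,1\}^d$ contains dissociated sets of size $\Theta(d\log d)$ comes from coin weighing [13, 14], and our computation for grids adapts that argument. The main difficulty in the present problem is the dependence on $\epsilon$.

Two further ideas are borrowed. Lemma 2 is a discrete analogue of an inequality of Bobkov, Chistyakov and Götze [15, Proposition 4.1], which we prove using Glaeser's argument for nonnegative functions [16]. The rewriting step in Lemma 3 is a version at scale $\ell$ of a device used by Bedert [17] to bound additive spans. The form of our upper bound resembles the Rudelson–Vershynin integral of scale-sensitive dimensions [18], although we do not use their theorem.

## 3 Preliminaries

Let $G$ be an abelian group and $\mathcal Z\subseteq G$ a finite alphabet with at least two letters. The observations $Z_1,Z_2,\dots$ are i.i.d. from a distribution $P$ on $\mathcal Z$, and $X_n=Z_1+\dots+Z_n$, with $X_0=0$. We study the algorithm $\mathcal L$ whose hypothesis is $H=X_m$. In a real vector space, this is equivalent to the empirical mean.

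Logarithms are natural, $\mathbf H$ is Shannon entropy, and $\mathrm{TV}$ is total variation distance. The symbols $\lesssim$ and $\asymp$ hide universal constants. The letter $\xi$, with or without an index, denotes an independent uniform bit. Powers of two include $1$.

**Definition 1** (Instability [1]). *Let $Z_{trn}$ be a uniformly chosen training example. Define*

$$\beta_m=\beta_m(\mathcal Z)=\sup_P\ \mathrm{TV}\big(\mathbb P_{H,Z_{trn}},\ \mathbb P_H\otimes P\big),\qquad m(\epsilon)=\min\{m\ge1:\beta_m\le\epsilon\}.$$

In the notation of [1], $\beta_m=1-\mathbb S(\mathcal L)$. By Theorem 1 there, $\beta_m$ is the supremum of $|\hat R_{true}-\hat R_{emp}|$ over all distributions and all parametric losses in $[0,1]$. It is nonincreasing in $m$, because $X_{m+1}$ is $X_m$ plus independent noise.

**Definition 2** (Shift Distance and Shift Information). *For $b\in G$ and independent, finitely supported, $G$-valued variables $X$ and $V$, let*

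$$\|b\|_X=\mathrm{TV}(X,X+b),\qquad \mathcal I_X(V)=\mathbf H(X+V)-\mathbf H(X)=I(V;X+V).$$

For fixed $P$, put $\Delta_n=\sum_{z,z'}P(z)P(z')\|z-z'\|_{X_n}$. Given $Z_{trn}=z$, the hypothesis has the law of $z+X_{m-1}$. The triangle inequality and convexity therefore give

$$\tfrac12\Delta_{m-1}\le \mathrm{TV}\big(\mathbb P_{H,Z_{trn}},\mathbb P_H\otimes P\big)\le\Delta_{m-1}.\tag{1}$$

**Lemma 1.** *Let $X,V,W$ be independent and finitely supported, and let $p$ be the mass function of $X$.*

(a) *The map $b\mapsto\|b\|_X$ is even and subadditive, and $\|b\|_{X+W}\le\|b\|_X$.*

(b) *We have $0\le\mathcal I_{X+W}(V)\le\mathcal I_X(V)\le\mathbf H(V)$. Moreover, $\mathcal I_X(V)$ is convex in $p$ and invariant under translation of $X$.*

(c) $\mathcal I_X(V)\le\mathcal I_X(V+W)=\mathcal I_X(W)+\mathcal I_{X+W}(V)\le\mathcal I_X(W)+\mathcal I_X(V)$.

(d) *With the convention $0/0=0$,*
$$\tfrac12\|b\|_X^2\le\mathcal I_X(\xi b)\le\frac12\sum_x\frac{(p(x+b)-p(x))^2}{p(x+b)+p(x)}\le\|b\|_X.$$

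(e) *If $M$ is a power of two and $U$ is uniform on $\{0,\dots,M-1\}$, then $\mathcal I_X(Ub)\le(M-1)\|b\|_X$.*

*Proof.* Parts (a)–(c) follow from the triangle inequality, data processing, convexity of mutual information in the channel, and telescoping. For (d), $\mathcal I_X(\xi b)$ is the average Kullback–Leibler divergence from the laws of $X$ and $X+b$ to their midpoint. Bound it below by Pinsker's inequality and above by the $\chi^2$ divergence. For (e), write $U=\sum_j2^j\xi_j$ and apply (c), (d) and (a). $\square$

## 4 Main Results

We first define the dimensions.

**Definition 3** (Additive Dimensions). *A sequence $b_1,\dots,b_k\in G$ is $\ell$-dissociated if $\sum_ir_ib_i\ne0$ for every nonzero $r\in\{-\ell,\dots,\ell\}^k$. Equivalently, the sums $\sum_ix_ib_i$ with $x\in\{0,\dots,\ell\}^k$ are distinct. The dimension $D_\ell$ of $\mathcal Z$ is the largest $k$ for which there are $z_0,\dots,z_k\in\mathcal Z$ such that $z_1-z_0,\dots,z_k-z_0$ is $\ell$-dissociated.*

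Thus $|\mathcal Z|-1\ge D_1\ge D_2\ge\cdots$ and $D_1\ge1$. We write $\Sigma_L=D_1+\dots+D_L$.

**Example 1.** For $\{0,1\}\subset\mathbb Z$, every $D_\ell$ equals $1$. For the $K$ standard basis vectors of $\mathbb Z^K$, the sum is the histogram, which is the lazy learner of [1], and every $D_\ell$ equals $K-1$. For $\{0,1,q\}\subset\mathbb Z$ with $q\ge2$, we have $D_\ell=2$ when $\ell<q$ and $D_\ell=1$ otherwise.

The scale $\ell$ has a simple meaning. A letter that occurs about $\ell^2$ times has a count that fluctuates by about $\ell$. If the sum reveals this count, the letter contributes about $\ell/m$ to the instability. Using $D_\ell$ such letters will give the lower bound.

The upper bound must handle all distributions, including those under which no letter is likely to occur twice. We show that a small amount of auxiliary randomness makes all the relevant shifts much harder to detect, and then remove this randomness at the cost of its entropy. Three lemmas are needed. The first makes the upper bound in Lemma 1(d) quadratic.

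**Lemma 2** (Three Copies). *Suppose $\|b\|_X\le\tau$, where $0<\tau\le1$. If $Y$ is a sum of three independent copies of $X$, then $\mathcal I_Y(\xi b)\le40\tau^2$.*

The proof is in the supplementary material. From now on, fix

$$\eta=2^{-12},\qquad\theta=\eta^2/16.$$

The next lemma plays the part of the Sauer–Shelah lemma. If single steps are hard to see, but combinations of their multiples carry much information, then the dimension is large.

**Lemma 3** (Information Forces Dimension). *Let $\ell$ be a power of two and $z_0\in\mathcal Z$. Let $b_1,\dots,b_k\in\mathcal Z-z_0$, not necessarily distinct, satisfy $\|b_i\|_X\le1/\ell$. Let $V=\sum_iY_ib_i$, where $Y\in\{0,\dots,\ell\}^k$ is random and independent of $X$. If $\mathcal I_X(V)>7\theta k$, then*

$$k\le\theta^{-3}D_t,\qquad\text{where }t=\lceil\theta^4\ell\rceil.$$

*Proof.* Order $\mathbb Z^k$ first by coordinate sum and then lexicographically. This order is total and translation invariant. Let $x=x(V)$ be the least nonnegative integer vector with $\sum_ix_ib_i=V$. Then $\sum_ix_i\le k\ell$.

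At most $D_t$ coordinates of $x$ are at least $t$. Otherwise those coordinates would support a nonzero $r$ with $|r_i|\le t$ and $\sum_ir_ib_i=0$. Both $x+r$ and $x-r$ would then be nonnegative representations of $V$, and one of them would precede $x$.

Suppose that $D_t<\theta^3k$. Put $M=\max\{1,\theta\ell\}$, let $U_1,\dots,U_k$ be independent and uniform on $\{0,\dots,M-1\}$, and let $W=\sum_iU_ib_i$. By Lemma 1(c), Lemma 1(e) and data processing,

$$\mathcal I_X(V)\le\mathcal I_X(W)+\mathcal I_{X+W}(V)\le\theta k+I(x;x+U).$$

Let $Q_i=\lfloor(x_i+U_i)/M\rfloor$, and let $Q$ be $Q_i$ at an independent uniform index $i$. The number $x_i+U_i$ is determined by $Q_i$ and a residue modulo $M$. Hence

$$I(x;x+U)=\mathbf H(x+U)-k\log M\le\sum_i\mathbf H(Q_i)\le k\,\mathbf H(Q).$$

Since $\mathbb E[Q_i\mid x]=x_i/M$, we have

$$\mu:=\mathbb EQ\le\frac1\theta,\qquad \rho:=\mathbb P(Q\ne0)\le\frac{D_t}k+\frac{t-1}M\le2\theta^3.$$

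If $\rho=0$, then $\mathbf H(Q)=0$. Otherwise, we use three elementary bounds. A bit of mean $\rho$ has entropy at most $\rho\log(e/\rho)$. A positive integer variable of mean $a$ has entropy at most $\log(ea)$. Finally, $\log(ey)\le2\sqrt y$. Together they give

$$\mathbf H(Q)\le\rho\log\frac e\rho+\rho\log\frac{e\mu}\rho=2\rho\log\frac{e\sqrt\mu}\rho\le4\rho^{1/2}\mu^{1/4}\le6\theta.$$

Thus $\mathcal I_X(V)\le7\theta k$, contrary to the hypothesis. $\square$

**Lemma 4** (Smoothing with Few Bits). *Let $X$ be finitely supported, and let $X^*$ be a sum of six independent copies of $X$. Let $z_0\in\mathcal Z$, let $\ell$ be a power of two, and put $A=\{z\in\mathcal Z:\|z-z_0\|_X\le1/\ell\}$. There is a finitely supported $W_\ell$, independent of $X^*$, such that*

$$\mathbf H(W_\ell)\le3\theta^{-3}D_{\lceil\theta^4\ell\rceil},\qquad \mathcal I_{X^*+W_\ell}\big(\xi(z-z')\big)\le\frac{1440\,\eta^2}{\ell^2}\quad\text{for all }z,z'\in A.$$

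*Proof.* Start with $V=0$. While some $b\in A-z_0$ and $a\in\{1,\dots,\ell\}$ satisfy $\|ab\|_{X+V}>\eta$, add $\xi ab$ to $V$, using a fresh bit. By Lemma 1(c) and (d), each step increases $\mathcal I_X(V)$ by more than $\eta^2/2=8\theta$. By Lemma 3, the process stops after at most $\theta^{-3}D_{\lceil\theta^4\ell\rceil}$ steps. This number also bounds $\mathbf H(V)$.

Fix $b\in A-z_0$ and put $\nu=\ell^{-1}\sum_{a=0}^{\ell-1}\delta_{ab}$. As signed measures,

$$\delta_b-\delta_0=(\delta_b-\delta_0)*(\delta_0-\nu)+\ell^{-1}(\delta_{\ell b}-\delta_0).$$

Let $X'$ be an independent copy of $X$, and convolve this identity with the law of $X'+X+V$. In the first term, pair $X'$ with $\delta_b-\delta_0$, and pair $X+V$ with $\delta_0-\nu$. Taking $\ell_1$ norms and using the stopping condition yields

$$2\|b\|_{X'+X+V}\le\frac2\ell\cdot2\eta+\frac{2\eta}\ell=\frac{6\eta}\ell.$$

Therefore $\|z-z'\|_{X'+X+V}\le6\eta/\ell$ for $z,z'\in A$. Let $W_\ell$ be a sum of three independent copies of $V$, and apply Lemma 2. $\square$

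The lower bound rests on one more lemma.

**Lemma 5.** *Let $b_1,\dots,b_k$ be $L$-dissociated. Let $N_1,\dots,N_k$ be finitely supported integer variables, possibly dependent, each of variance at most $L^2/256$. Then $X=\sum_iN_ib_i$ satisfies $\sum_i\|b_i\|_X\ge k/(5L)$.*

*Proof.* Let $M$ be the largest power of two with $M\le L+1$, so that $M\ge\max\{2,L/2\}$. An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$ [19]. Hence

$$\mathbf H(N_i)\le\tfrac12\log\Big(2\pi eM^2\big(\tfrac1{64}+\tfrac1{48}\big)\Big)\le\log M-\tfrac15.$$

Let $W=\sum_iU_ib_i$, with the $U_i$ independent and uniform on $\{0,\dots,M-1\}$. Dissociation gives $\mathbf H(W)=k\log M$. By Lemma 1(c) and (e),

$$\frac k5\le\mathbf H(W)-\mathbf H(X)\le\mathcal I_X(W)\le L\sum_i\|b_i\|_X.\qquad\square$$

We can now prove the main result.

**Theorem 1.** *There is a universal constant $C$ such that, for every alphabet and all integers $m,L\ge1$,*

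$$\frac1{2600}\min\Big\{\frac1L,\ \frac{LD_L}m\Big\}\ \le\ \beta_m\ \le\ \frac2L+\frac Cm\sum_{\ell=1}^LD_\ell.\tag{2}$$

*Consequently, for $0<\epsilon\le\epsilon_0:=1/5200$,*

$$\frac1\epsilon\max_{\ell\le1/\epsilon}\ell D_\ell\ \lesssim\ m(\epsilon)\ \lesssim\ \frac1\epsilon\sum_{\ell\le1/\epsilon}D_\ell.\tag{3}$$

*Proof.* We begin with the upper bound. Fix $P$, and assume for now that $L$ is a power of two. We will prove that, for a universal $C_1\ge1$ and every $n\ge1$,

$$\Delta_{7n}\le\frac{\Delta_n}{16}+\frac1{64L}+\frac{C_1\Sigma_L}n.\tag{4}$$

*Step 1: assigning scales.* Choose $z_0$ with $\mathbb E_{z\sim P}\|z-z_0\|_{X_n}\le\Delta_n$. For a pair $\omega=(z,z')$, let $\ell(\omega)$ be the largest power of two $\ell\le L$ for which both $\|z-z_0\|_{X_n}$ and $\|z'-z_0\|_{X_n}$ are at most $1/\ell$. If $\ell(\omega)<L$, one of these distances exceeds $1/(2\ell(\omega))$. Thus, for $\omega\sim P\otimes P$,

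$$\mathbb E\frac1{\ell(\omega)}\le\frac1L+4\Delta_n.\tag{5}$$

*Step 2: the information at one scale.* Write $j(\omega)=\mathcal I_{X_{7n}}(\xi(z-z'))$. Fix a power of two $\ell\le L$, and apply Lemma 4 to $X=X_n$. Then $X^*$ has the law of $X_{6n}$.

Draw independent pairs $\omega_i=(z_i,z_i')\sim P\otimes P$ for $i\le n$. Put $b_i=z_i-z_i'$ if $\ell(\omega_i)=\ell$, and $b_i=0$ otherwise. Let $T_k=\sum_{i\le k}\xi_ib_i$. With the pairs held fixed, Lemmas 1 and 4 give

$$\begin{aligned}\sum_{k=1}^n\mathcal I_{X^*+T_{k-1}}(\xi b_k)&=\mathcal I_{X^*}(T_n)\le\mathbf H(W_\ell)+\mathcal I_{X^*+W_\ell}(T_n)\\&\le\mathbf H(W_\ell)+\frac{1440\eta^2}{\ell^2}\,\#\{i:\ell(\omega_i)=\ell\}.\end{aligned}$$

Now average over the pairs. The event $\ell(\omega_i)=\ell$ is invariant under exchanging $z_i$ and $z_i'$, so $z_i'+\xi_ib_i$ has law $P$. The law of $X_{6n+k-1}$ is therefore a mixture, over $\omega_1,\dots,\omega_{k-1}$, of translates of the laws of $X^*+T_{k-1}$. By Lemma 1(b), for each fixed $\omega_k$,

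$$\mathbb E_{\omega_1,\dots,\omega_{k-1}}\,\mathcal I_{X^*+T_{k-1}}(\xi b_k)\ge\mathcal I_{X_{6n+k-1}}(\xi b_k)\ge\mathcal I_{X_{7n}}(\xi b_k).$$

Combining the last two displays and dividing by $n$, we obtain

$$\mathbb E\big[j(\omega)\,\mathbb I\{\ell(\omega)=\ell\}\big]\le\frac{\mathbf H(W_\ell)}n+\frac{1440\eta^2}{\ell^2}\,\mathbb P(\ell(\omega)=\ell).\tag{6}$$

*Step 3: summing over scales.* By Lemma 1(d) and the arithmetic–geometric mean inequality,

$$\|z-z'\|_{X_{7n}}\le\sqrt{2j(\omega)}\le\frac{32\eta}{\ell(\omega)}+\frac{\ell(\omega)j(\omega)}{64\eta}.$$

Take expectations and use (6). Since $(32+1440/64)\eta\le1/64$,

$$\Delta_{7n}\le\frac1{64}\,\mathbb E\frac1{\ell(\omega)}+\frac{3\theta^{-3}}{64\eta n}\sum_\ell\ell D_{\lceil\theta^4\ell\rceil},$$

where the sum runs over powers of two up to $L$. Its terms with $\ell\le\theta^{-4}$ total at most $2\theta^{-4}D_1$. Any other term, with $t=\theta^4\ell$, is at most $2\theta^{-4}\sum_{t/2<s\le t}D_s$. The sum is thus at most $2\theta^{-4}\Sigma_L$. Together with (5), this proves (4).

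*Step 4: iteration.* We claim that $\Delta_n\le1/L+16C_1\Sigma_L/n$ whenever $n$ is a power of seven. This holds for $n=1$ because $\Sigma_L\ge1$. If it holds for $n$, then (4) gives $\Delta_{7n}\le1/L+2C_1\Sigma_L/n$, which implies the claim for $7n$.

For $m\ge2$, let $n$ be the largest power of seven not exceeding $m-1$. Then $n\ge m/7$ and $\Delta_{m-1}\le\Delta_n$, so (1) applies. Rounding a general $L$ down to a power of two gives the upper bound in (2), with $C=112C_1$. The case $m=1$ is trivial.

*Step 5: the lower bound.* Suppose $k\le D_L$ and $kL^2\le m$. Choose $z_0,\dots,z_k$ such that the elements $b_i=z_i-z_0$ are $L$-dissociated. Give each of $z_1,\dots,z_k$ probability $L^2/(256m)$, and give the remaining mass to $z_0$. Then $X_{m-1}$ is a translate of $\sum_iN_ib_i$, where the counts $N_i$ have variance at most $L^2/256$. By (1) and Lemma 5,

$$\beta_m\ge P(z_0)\sum_{i=1}^kP(z_i)\|b_i\|_{X_{m-1}}\ge\frac{kL}{1300\,m}.\tag{7}$$

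If $m\ge L^2$, take $k=\min\{D_L,\lfloor m/L^2\rfloor\}$. If $m<L^2$ and $D_L\ge1$, apply (7) with $k=1$ and $\lfloor\sqrt m\rfloor$ in place of $L$, which gives $\beta_m\ge1/(2600L)$. If $D_L=0$, there is nothing to prove. This establishes (2).

*Step 6: sample complexity.* For the upper bound in (3), take $L=\lceil4/\epsilon\rceil$ and note that $\Sigma_L\le8\Sigma_{\lfloor1/\epsilon\rfloor}$. For the lower bound, write $c=1/2600$, fix $\ell\le1/\epsilon$, and take $L=\lceil c\ell/2\rceil$. Then $L\le\ell$ and $c/L>\epsilon$. Hence $\beta_m\le\epsilon$ forces $m\ge cLD_L/\epsilon\ge c^2\ell D_\ell/(2\epsilon)$. $\square$

The sum in (3) is at most $1+\log(1/\epsilon)$ times the maximum. The next theorem shows that it cannot be replaced by the maximum, or by any smaller bound of the same kind.

**Theorem 2.** *Let $d_1\ge d_2\ge\cdots\ge0$ be integers with $d_1\ge1$. There is an alphabet with $D_\ell\le d_\ell$ for all $\ell$ and*

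$$m(\epsilon)\asymp\frac1\epsilon\sum_{\ell\le1/\epsilon}d_\ell\qquad\text{for all }\epsilon\le\epsilon_0.$$

*Proof.* For $i\le d_1$, let $t_i=\sup\{\ell:d_\ell\ge i\}$, and let $q_i$ be the largest power of two not exceeding $t_i+1$. Then $t_i/2\le q_i-1\le t_i$. If $t_i=\infty$, put $q_i=\infty$ and $\mathbb Z_\infty=\mathbb Z$. Take

$$\mathcal Z=\{0,e_1,\dots,e_{d_1}\}\subseteq\prod_i\mathbb Z_{q_i}.$$

If two letters $u,v$ have order at most $\ell$, the larger order $q$ satisfies $q(u-v)=0$. A sequence $z_0,\dots,z_k$ as in Definition 3 therefore contains at most one such letter. It follows that $D_\ell\le\#\{i:q_i>\ell\}\le d_\ell$, and Theorem 1 gives the upper bound.

Given $m$ and $L$, choose integers $0\le L_i\le\min\{q_i-1,L\}$ with

$$\sum_iL_i=\min\Big\{\sum_i\min\{q_i-1,L\},\ \max\{1,\lfloor m/L\rfloor\}\Big\}\ge\frac12\min\Big\{\sum_{\ell\le L}d_\ell,\ \frac mL\Big\}.$$

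Then $\sum_iL_i^2\le m$. Put $P(e_i)=L_i^2/(256m)$, with the remaining mass on $0$. Whenever $L_i\ge1$, projecting onto coordinate $i$ and applying Lemma 5 with $k=1$ gives $\|e_i\|_{X_{m-1}}\ge1/(5L_i)$. As in (7),

$$\beta_m\ge\frac{\sum_iL_i}{1300\,m}\ge\frac1{2600}\min\Big\{\frac1L,\ \frac1m\sum_{\ell\le L}d_\ell\Big\}.$$

Conclude as in Step 6 with $\ell=\lfloor1/\epsilon\rfloor$, using $\sum_{s\le L}d_s\ge(L/\ell)\sum_{s\le\ell}d_s$. $\square$

## 5 Interpreting Stability through Additive Dimension

We now apply Theorem 1 to three ways of controlling generalization: processing the data, restricting the observations, and restricting the hypotheses.

### 5.1 Additive Dimension and Data Processing

Although Theorem 1 concerns one algorithm, its upper bound covers every algorithm built on a sum.

**Corollary 1.** *Let $\phi$ be a fixed map with finite range from any observation space into $G$. If an algorithm uses its sample only through $\sum_i\phi(Z_i)$, then its instability obeys the upper bound in (2), with the dimensions of the range of $\phi$.*

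*Proof.* Apply data processing to the Markov chain $Z_{trn}\to\phi(Z_{trn})\to\sum_i\phi(Z_i)\to H$. $\square$

**Example 2.** Naive Bayes with $d$ binary features and a binary label $y$ uses only the sum of the vectors $(y,\,yx,\,(1-y)x)\in\{0,1\}^{2d+1}$. Least squares on bounded integer data uses only a sum of integer matrices. Corollary 1 applies to both without rounding or added noise.

### 5.2 Additive Dimension and the Observation Space

For the lazy learner, the constant in the square-root law is the size of the observation space [1]. For the mean, that role is played by $D_1$.

**Corollary 2.** *For every alphabet, $\sup_m m\beta_m^2\asymp D_1$, and $\beta_m\ge1/2600$ whenever $m\le D_1$. More generally, for $1<p\le2$,*

$$\sup_\ell\ell^{2-p}D_\ell\ \lesssim\ \sup_{\epsilon\le\epsilon_0}\epsilon^p\,m(\epsilon)\ \lesssim\ \frac1{p-1}\sup_\ell\ell^{2-p}D_\ell.$$

*Proof.* For $m\ge D_1$, use (2) with $L=\lceil\sqrt{m/D_1}\rceil$ and $\Sigma_L\le LD_1$. For $m\le D_1$, use $\beta_m\le1$ and the lower bound with $L=1$. The last assertion follows from (3). Take $\epsilon=\epsilon_0/\ell$ for its left side, and use $\sum_{\ell\le L}\ell^{p-2}\le L^{p-1}/(p-1)$ for its right side. $\square$

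**Remark 1.** An infinite alphabet contains arbitrarily long dissociated sequences, since each new letter need only avoid a finite set. The exact mean is therefore stable in the sense of [1] if and only if its alphabet is finite. For a finite alphabet in $\mathbb R^d$, the sequence $D_\ell$ eventually equals the rank $r$ of the differences over $\mathbb Q$. Hence $\beta_m\asymp\sqrt{r/m}$ for all sufficiently large $m$.

Next we determine the sample complexity for the most common alphabets.

**Theorem 3.** *Let $\epsilon\le\epsilon_0$.*

(a) *Let $\mathcal Z$ consist of the vectors in $\{0,\dots,R\}^d$ with at most $s$ nonzero entries, where $R\ge1$ and $1\le s\le d$. Then*
$$m(\epsilon)\asymp\frac d{\epsilon^2}\Big(1+\frac{\log(sR)}{\log(1/\epsilon)}\Big).$$

(b) *Let $\mathcal Z=\mathbb Z_q^d$ with $q\ge2$, and let $K=\min\{q,1/\epsilon\}$. Then*
$$m(\epsilon)\asymp\frac{d\log q}\epsilon\cdot\frac K{\log K}.$$

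*Proof.* The supplementary material shows that the dimensions are, respectively,

$$D_\ell\asymp d\Big(1+\frac{\log(sR)}{\log(\ell+1)}\Big)\qquad\text{and}\qquad D_\ell\asymp\frac{d\log q}{\log(\ell+1)}\,\mathbb I\{\ell<q\}.\tag{8}$$

Since $\sum_{\ell\le L}1/\log(\ell+1)\asymp L/\log(L+1)$, the two sides of (3) agree in both cases. $\square$

**Remark 2.** For $d$ bits, correlations between coordinates delay the onset of stability from $m\approx d$ to $m\asymp d\log d$. This penalty disappears with more data. If $m\ge d^{1+\alpha}$ for a fixed $\alpha>0$, then (2) with $L=\lceil\sqrt{m/d}\rceil$ gives $\beta_m=\Theta_\alpha(\sqrt{d/m})$. In that range, no distribution and no membership test beats the advantage of the classical tracing attack by more than a constant factor.

### 5.3 Additive Dimension and the Hypothesis Space

The order $\sqrt{\log|\mathcal H|/m}$ cannot be improved for general algorithms. For instance, consider the coordinatewise majority of $m\ge d$ uniform vectors in $\{0,1\}^d$, with $m$ odd. Its bits agree with those of a training example independently, each with probability $\frac12+\Theta(1/\sqrt m)$. This gives instability $\Theta(\sqrt{d/m})$ with $2^d$ hypotheses. Sums always satisfy a stronger bound.

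**Theorem 4.** *Let $\mathcal H$ be the set of sums of $m$ letters, and let $h=\log|\mathcal H|$. Then*

$$\beta_m\lesssim\sqrt{\frac h{m\log(2+m/h)}}.$$

*This order is attained by $\mathcal Z=\mathbb Z_q$ whenever $\log q\le m\le q^2$.*

*Proof.* Put $u=m/h$. For the upper bound we may assume that $u$ exceeds a large constant. Let $\ell\le u/4$ and $k=\min\{D_\ell,\lfloor m/\ell\rfloor\}$, and choose $z_0,\dots,z_k$ as in Definition 3. The elements

$$\sum_{i=1}^kx_iz_i+\Big(m-\sum_{i=1}^kx_i\Big)z_0,\qquad x\in\{0,\dots,\ell\}^k,$$

are distinct members of $\mathcal H$, so $k\le h/\log(\ell+1)$. Because $h\ge\log2$, we have $\lfloor m/\ell\rfloor\ge4h-1>h/\log2$, and therefore $k=D_\ell$. Now (2) with $L=\lfloor\sqrt{u\log u}\rfloor\le u/4$ gives

$$\beta_m\lesssim\frac1L+\frac L{u\log(L+1)}\lesssim\frac1{\sqrt{u\log u}}.$$

For $\mathbb Z_q$ we have $h=\log q$. In the stated range there is an integer $L<q$ with $L\asymp\sqrt{u\log(2+u)}$. The lower bound in (2), together with (8), then gives $\beta_m\gtrsim1/L$. $\square$

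## 6 Conclusions

The stability of the exact empirical mean is governed by the short integer relations among the letters of its alphabet. The dimension $D_1$ determines, up to constants, both the onset of uniform generalization and the best constant in the square-root law. The whole sequence $D_\ell$ determines the sample complexity within a factor $O(\log(1/\epsilon))$ for every alphabet, and within a constant for grids, sparse vectors and modular sums. The logarithmic gap can occur when $\ell D_\ell$ is nearly constant over many scales, and we do not have a formula that is exact for every such alphabet. The constant in our upper bound is large and has not been optimized.

---

# Supplementary Material

## 1 Proof of Lemma 2

Let $p$ be the mass function of $Y$, and write $\nabla f(x)=f(x+b)-f(x)$. Placing one difference on each of two or three convolution factors gives $\|\nabla^2p\|_1\le4\tau^2$ and $\|\nabla^3p\|_1\le8\tau^3$.

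Put $K=\lceil1/\tau\rceil\le2/\tau$ and $B(x)=\max_{|i|\le K}|\nabla^2p(x+ib)|$. By telescoping,

$$B(x)\le|\nabla^2p(x)|+\sum_{i=-K}^{K-1}|\nabla^3p(x+ib)|.$$

Hence $\sum_xB(x)\le4\tau^2+16K\tau^3\le36\tau^2$.

Fix $x$ with $g=|\nabla p(x)|>0$, and put $u=p(x)+p(x+b)$. Define $f(i)=p(x+ib)$ if $\nabla p(x)<0$, and $f(i)=p(x+(1-i)b)$ otherwise. In both cases $f(0)\le u$ and $f(1)-f(0)=-g$. Moreover, the second differences of $f$ on $\{0,\dots,K\}$ are at most $B(x)$ in absolute value. For $1\le k\le K$, it follows that

$$0\le f(k)\le u-kg+\binom k2B(x),\qquad\text{so}\qquad g\le\frac uk+\frac{k-1}2B(x).$$

If $2u/g\le K$, take $k=\lceil2u/g\rceil$. This gives $g/2\le uB(x)/g$, that is, $g^2/u\le2B(x)$. Otherwise $g<2u\tau$, so $g^2/u\le4u\tau^2$. The values of $u$ sum to at most $2$. By Lemma 1(d),

$$\mathcal I_Y(\xi b)\le\tfrac12\big(72\tau^2+8\tau^2\big)=40\tau^2.\qquad\square$$

## 2 Proof of Equation (8)

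**Grids, upper bound.** Let $k=D_\ell$, with witnesses $z_0,\dots,z_k$. The $(\ell+1)^k$ vectors $\sum_ix_iz_i+(k\ell-\sum_ix_i)z_0$, for $x\in\{0,\dots,\ell\}^k$, are distinct. They are nonnegative integer vectors with coordinate sum at most $k\ell sR$. With $u=k/d$, this gives

$$(\ell+1)^k\le\binom{k\ell sR+d}d\le\big(e(1+u\ell sR)\big)^d.$$

Taking logarithms,

$$u\log(\ell+1)\le1+\log(1+u)+\log\ell+\log(sR).$$

Since $1+\log(1+u)\le2+\frac u2\log2$, we conclude that $u\lesssim1+\log(sR)/\log(\ell+1)$.

**Grids, lower bound.** Take $z_0=0$. The vectors $(\ell+1)^je_i$ with $j\ge0$ and $(\ell+1)^j\le R$ are $\ell$-dissociated, by uniqueness of expansions in base $\ell+1$. Hence

$$D_\ell\ge d\max\Big\{1,\frac{\log R}{\log(\ell+1)}\Big\}.$$

This suffices when $s\le(2\ell+1)^8$. Otherwise, draw

$$k=\Big\lfloor\frac{s\log s}{8\log(2\ell+1)}\Big\rfloor$$

independent uniform vectors $b_i\in\{0,1\}^s$. The Erdős–Littlewood–Offord inequality [20] states that a random subset sum of $t$ nonzero reals takes any given value with probability at most $\binom t{\lfloor t/2\rfloor}2^{-t}\le\min\{1/2,t^{-1/2}\}$. A fixed $r\in\{-\ell,\dots,\ell\}^k$ with $t\ge1$ nonzero entries therefore satisfies $\sum_ir_ib_i=0$ with probability at most $\min\{2^{-s},t^{-s/2}\}$.

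There are at most $(2\ell k+1)^{\sqrt s}\le s^{2\sqrt s}$ vectors $r$ with $t\le\sqrt s$, and at most $(2\ell+1)^k\le s^{s/8}$ in total. Since $s>3^8$, the probability that some nonzero relation holds is at most

$$s^{2\sqrt s}\,2^{-s}+s^{s/8}\,s^{-s/4}<1.$$

So an $\ell$-dissociated sequence of length $k$ exists. Placing copies of it on $\lfloor d/s\rfloor$ disjoint blocks of coordinates gives $D_\ell\gtrsim d\log s/\log(\ell+1)$. Together with the previous bound, this proves the first formula.

**Modular sums.** If $\ell\ge q$, the relation $qb=0$ gives $D_\ell=0$. If $\ell<q$, counting gives $(\ell+1)^{D_\ell}\le q^d$. Conversely, let $J=\lfloor\log q/\log(\ell+1)\rfloor\ge1$. The $dJ$ vectors $(\ell+1)^je_i$ with $0\le j<J$ are $\ell$-dissociated modulo $q$, because their combinations with coefficients in $\{0,\dots,\ell\}$ are distinct integer vectors with entries in $[0,q-1]$. This proves the second formula. $\square$
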